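# Procrustes Is Stablest up to a Constant: The Price of Aligning Low-Rank Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

An orthonormal low-rank factor is determined only up to an orthogonal transformation. A generative model trained on factors therefore needs a *gauge*, a rule that picks one basis for each subspace. DiffATS uses orthogonal Procrustes (OP) alignment to one anchor, and shows that this rule is continuous under an overlap condition. In this paper, we determine how stable *any* gauge can be. Take a uniformly oriented pair of $r$-dimensional subspaces of $\mathbb R^n$, with $n\ge 3r$, at distance $\delta$. We prove that every measurable gauge separates their bases by a mean squared distance of order at least
$$\delta+\delta^2\log\Big(2+\frac{r}{1+\delta^2}\Big),$$
whatever the individual principal angles are. OP alignment to one anchor attains this bound. In this model, no multi-anchor or learned rule improves on it by more than an absolute constant, and a distortion of $\sqrt{\log r}$ is unavoidable. Removing the distortion takes $\Omega(r)$ additional columns. The proof rests on a nonlinear Poincaré inequality, which yields an order-sharp matrix analogue of Borell's noise stability theorem. The result also determines the worst-case gap of the semidefinite relaxation for nearly consistent orthogonal synchronization.

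## 1 Introduction

Low-rank factorization gives a compact latent space for matrices and tensors without a trained autoencoder. Lyu et al. [1] build their diffusion model, DiffATS, on this idea. Their experiments show that generation quality depends strongly on how the rotational ambiguity of the factors is resolved. They resolve it by rotating each factor as close as possible to a fixed anchor.

Their justification is that a good representation, which they call a *primitive*, should keep nearby data nearby. They prove that OP alignment is a homeomorphism on the data that overlap the anchor. They also propose multiple anchors and adaptive ranks as ways to relax their assumptions.

Continuity, however, does not measure how far a primitive moves, and the derivative of the OP map blows up as the overlap degenerates. Nor does continuity compare OP with other rules. One could choose among exponentially many anchors, or train a network to choose the basis. This leads to the question:

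> *How stable can a low-rank primitive be, and can any alignment rule do substantially better than Procrustes?*

The natural benchmark is pairwise alignment. Two subspaces at distance $\delta$ always have bases at distance at most $\delta$. A gauge, in contrast, must choose a basis for each subspace without seeing the other.

Our main result computes the cost of this restriction, up to absolute constants, at every rank and every scale. The difficult half is the lower bound, since a gauge may be arbitrarily discontinuous. We show that a small perturbation must turn a proportional number of directions through a large angle. The same effect occurs at every scale, and the scales add up to a logarithm.

The contributions are as follows:

- We prove a lower bound on the sensitivity of every gauge under every rotation-invariant perturbation, and show that one OP anchor matches it (Thm. 2).
- We determine what extra columns buy. With $p\ge2$ of them, the optimal squared distortion is of order $\log(2+r/p)$.
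- We prove a noise sensitivity inequality for orthogonal-matrix-valued functions on Gaussian space (Thm. 5), using a nonlinear Poincaré inequality (Prop. 3).
- We derive matching bounds for non-orthonormal factorizations, Tucker primitives, conditional prediction, and orthogonal synchronization (Sec. 5).

## 2 Related Works

**Canonicalization.** Dym, Lawrence and Siegel [2] prove that continuous canonicalization is impossible for rotations and permutations of point clouds. Sverdlov et al. [3] compare canonicalizations through covering numbers, and Zhou et al. [4] use them in diffusion models. Topological impossibility leaves room for a discontinuous rule that is very stable on average. Our lower bound covers all such rules.

**Noise Stability.** Borell's theorem [5] implies that the sign of a linear form is the most stable odd $\pm1$-valued function on Gaussian space. This is the rank-one case of our problem. Sphere-valued versions were conjectured by Hwang et al. [6]; see Heilman [7] for recent progress. Here the values lie in $\mathrm O(r)$, and the dependence on $r$ is the issue. We borrow from Kindler and O'Donnell [8] the idea of splitting a Gaussian rotation into small equal steps. A related logarithmic divergence, in the spatial cutoff, occurs for frames of Chern insulators [9]. Our logarithm is in the rank and is present at distance one.

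**Orthogonal Procrustes.** Bandeira, Kennedy and Singer [10] round a semidefinite program by aligning to a Gaussian anchor. They prove a matching integrality gap for a maximization objective. That guarantee concerns correlation and does not make a small misalignment stay small. Bandeira, Singer and Spielman [11] treat small misalignment, with bounds that depend on the rank and on a spectral gap. For $r=1$, the sharp square-root law is due to Goemans and Williamson [12] and Feige and Schechtman [13]. We know of no earlier lower bound that grows with the rank and applies to all gauges.

## 3 Background

Throughout, $\|\cdot\|$ is the Frobenius norm and $\|\cdot\|_2$ is the operator norm. The letters $c,C$ denote positive absolute constants.

**Stiefel and Grassmann Manifolds.** We write $\mathrm{Stie}(n,r)$ for the $n\times r$ matrices with orthonormal columns, and $\mathrm{Gr}(n,r)$ for the rank-$r$ orthogonal projections. The principal angles of $P,P'\in\mathrm{Gr}(n,r)$, in decreasing order, form a diagonal matrix $\Theta$. We set $\mathrm{dist}(P,P')=\|\Theta\|$.

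If $n\ge2r$, there is $[V,V_\perp]\in\mathrm{Stie}(n,2r)$ such that
$$V(t)=V\cos(t\Theta)+V_\perp\sin(t\Theta),\qquad 0\le t\le1,\tag{1}$$
joins a basis of $P$ to a basis of $P'$. This path satisfies $V(t)^\top\dot V(t)=0$ and $\|\dot V(t)\|=\|\Theta\|$. Conversely, if $UU^\top=P$ and $U'U'^\top=P'$, then
$$\|U-U'\|\ge\|(I-P)U'\|=\|\sin\Theta\|\ge\tfrac2\pi\,\mathrm{dist}(P,P').\tag{2}$$

**Polar Factors.** For a matrix $A$ of full rank, $\mathrm{pol}(A)$ replaces its singular values by ones. If they are all at least one, $\mathrm{pol}(A)$ is the Euclidean projection of $A$ onto the convex set $\{\|\cdot\|_2\le1\}$. For two such matrices, therefore,
$$\|\mathrm{pol}(A)-\mathrm{pol}(A')\|\le\|A-A'\|.\tag{3}$$

**Gauges.** Let $q=r+p$ with $p\ge0$. A *gauge of width $q$* is a Borel map $s:\mathrm{Gr}(n,r)\to\mathbb R^{n\times q}$ with $s(P)s(P)^\top=P$. In the standard case $p=0$, it chooses an orthonormal basis. The OP gauge with anchor $V_0\in\mathrm{Stie}(n,q)$ is
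$$\mathrm{op}(P,V_0)=V\,\mathrm{pol}(V^\top V_0),\qquad P=VV^\top,\quad V\in\mathrm{Stie}(n,r).$$
For $p=0$ this is Schönemann's solution [14], as used in [1]. Where $V^\top V_0$ loses rank, we extend the gauge by any Borel rule.

**Gaussian Space.** Let $X,Z\in\mathbb R^{n\times r}$ be independent standard Gaussian matrices, and put $X_\theta=X\cos\theta+Z\sin\theta$. The symbol $\partial_k$ ranges over derivatives in the entries of $X$. If $f=\sum_mf_m$ is the Hermite expansion by degree, then
$$\mathbb E f(X)f(X_\theta)=\sum_m\cos^m\theta\;\mathbb Ef_m^2,\qquad \mathbb E|\nabla f|^2=\sum_m m\,\mathbb Ef_m^2.\tag{4}$$
If $f$ is odd in each of $j$ different columns of $X$, then $f_m=0$ for $m<j$.

## 4 Search for the Most Stable Primitive

Given a random pair of subspaces $(P,P')$, define the *sensitivity* of a gauge by
$$\mathcal S(s)=\mathbb E\|s(P)-s(P')\|^2.$$
The pair is *isotropic* if its law is invariant under the simultaneous action of $\mathrm O(n)$. This action is transitive on pairs with given principal angles. Hence each $\Theta$ determines one isotropic law $\nu_\Theta$, and every isotropic law is a mixture of these. Independent Haar subspaces, the model used in [1], are one example.

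### 4.1 Why Does Topology Not Settle the Question?

For $r=1$, OP picks the unit vector of a line that lies in the anchor's hemisphere. Two isotropic lines at angle $\delta$ receive opposing signs with probability $\delta/\pi$. The sensitivity is thus of order $\delta$, which is the price of one unavoidable cut.

A sign flip in one direction costs only $4$ in squared norm, at any rank. This picture suggests that a well-designed gauge could have bounded sensitivity at $\delta=1$. Thm. 2 shows that no gauge does.

### 4.2 Orthogonal Procrustes Is Optimal up to a Constant

The answer is given by
$$\omega_{r,p}(\delta)=\delta^2\log\Big(2+\frac r{1+p+\delta^2}\Big)+\delta\,\mathbf 1_{\{p=0\}}.$$
We begin with an upper bound that needs no overlap assumption.

**Proposition 1.** *Let $n\ge3r$, $r+p\le n$ and $p\ne1$. For any fixed $P,P'$ and a Haar-distributed anchor $V_0\in\mathrm{Stie}(n,r+p)$,*
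$$\mathbb E\|\mathrm{op}(P,V_0)-\mathrm{op}(P',V_0)\|^2\le C\,\omega_{r,p}(\mathrm{dist}(P,P')).$$

By averaging, *every* distribution of pairs has a single anchor with sensitivity at most $C\,\mathbb E\,\omega_{r,p}(\mathrm{dist}(P,P'))$. Our main theorem shows that no method can offer a better guarantee.

**Theorem 2 (Optimality of OP alignment).** *Let $n\ge3r$, let $(P,P')$ be any isotropic pair, and put $\delta=\mathrm{dist}(P,P')$. For every $p\ge0$ and every gauge $s$ of width $r+p$,*
$$\mathcal S(s)\ge c\,\mathbb E\,\omega_{r,p}(\delta).$$
*If $p\ne1$ and $r+p\le n$, then every anchor $V_0\in\mathrm{Stie}(n,r+p)$ satisfies*
$$\mathcal S(\mathrm{op}(\cdot,V_0))\le C\,\mathbb E\,\omega_{r,p}(\delta).$$

The competing gauge may be tuned to the perturbation, whereas one OP gauge serves all isotropic perturbations at once. At $\delta=1$ and $p=0$, every gauge moves the basis by at least $c\sqrt{\log r}$ in root mean square. This holds even when only one principal angle is nonzero. For $p\ge2$, the worst ratio $\omega_{r,p}(\delta)/\delta^2$ is of order $\log(2+r/p)$. It stays bounded exactly when $p=\Omega(r)$.

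### 4.3 A Matrix Noise Sensitivity Inequality

A gauge defines a function on Gaussian space,
$$g(X)=s(P)^\top V\in\mathrm{Stie}(q,r),\qquad V=\mathrm{pol}(X),\quad P=VV^\top.\tag{5}$$
It satisfies $g(XQ)=g(X)Q$ almost everywhere, for each $Q\in\mathrm O(r)$. We call a Borel map $g:\mathbb R^{n\times r}\to\mathrm{Stie}(q,r)$ *sign-equivariant* if this identity holds for diagonal sign matrices $Q$. We bound the sensitivity of such maps in three steps.

*Step 1: A nonlinear Poincaré inequality.* The ordinary Poincaré inequality, applied to the entries of $g$, gives no logarithm. We apply it to normalized minors, which are odd in many columns at once.

**Proposition 3.** *Let $Y:\mathbb R^{n\times r}\to\mathbb R^{(q+r)\times q}$ be smooth and bounded, with bounded first derivatives and $Y^\top Y\succeq\frac12I$. Suppose that negating column $j$ of $X$ negates row $q+j$ of $Y$ and fixes the other rows. Let $\Pi$ be the projection onto the column space of $Y$. Then*
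$$\mathbb E\sum_k\big\|(I-\Pi)(\partial_kY)(Y^\top Y)^{-1/2}\big\|^2\ge\mathbb E\sum_{j=1}^r\Pi_{q+j,q+j}.$$

*Step 2: Smoothing destroys orthogonality.* We choose a $Y$ whose column space hardly moves where a smoothed version of $g$ is nearly orthogonal. The energy required by Prop. 3 must then come from directions where orthogonality fails.

**Proposition 4.** *Let $g$ be sign-equivariant, $0<\theta<\pi/2$, and $F(X)=\mathbb E[g(X_\theta)\mid X]$. Then*
$$\mathbb E\operatorname{tr}\big[(I-F^\top F)^3\big]\ge\frac{r\sin^2\theta}{100}-p.$$

The cube is essential. If every direction moved by $O(\theta)$, the left side would be only $O(r\theta^6)$.

*Step 3: Summing over scales.* Applying Prop. 4 at the angles $\phi,2\phi,4\phi,\dots$ gives the following theorem.

**Theorem 5 (Matrix noise sensitivity).** *For every $n$, every sign-equivariant $g$, and $0<\phi\le\pi/2$,*
$$\mathbb E\|g(X)-g(X_\phi)\|^2\ge c\,\omega_{r,p}(\phi\sqrt r).$$

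To deduce Thm. 2, we show that unequal angles are no easier than equal ones, and then return from Gaussian space to the Grassmannian. All proofs are in App. A.

## 5 Consequences

In this section $p=0$, and we write $\omega_r=\omega_{r,0}$.

**Arbitrary Factorizations.** Dropping orthonormality does not avoid the lower bound. It already applies when the data matrices are projections, whose nonzero singular values all equal one.

**Corollary 6.** *Let $n\ge3r$, and let $A,B:\mathrm{Gr}(n,r)\to\mathbb R^{n\times r}$ be Borel maps with $A(P)B(P)^\top=P$. For every isotropic pair,*
$$\mathbb E\big[\|A(P)-A(P')\|^2+\|B(P)-B(P')\|^2\big]\ge c\,\mathbb E\,\omega_r(\mathrm{dist}(P,P')).$$
*The choice $A=B=\mathrm{op}(\cdot,V_0)$ attains this order.*

**Tensor Primitives.** Fix a set $\mathcal I$ of modes. For an order-$d$ tensor $\mathcal X$, let $P_k$ project onto the column space of its mode-$k$ unfolding. Gauges $s_k$ define the primitive
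$$\Phi(\mathcal X)=\big(\mathcal X\times_{k\in\mathcal I}s_k(P_k)^\top,\ (s_k(P_k))_{k\in\mathcal I}\big).$$
OP gauges give the matrix and tensor Grassmannian primitives of [1].

**Corollary 7.** *Let $\mathcal X,\mathcal X'$ be random tensors. For each $k\in\mathcal I$, suppose that their mode-$k$ unfoldings have rank $r_k\le n_k/3$ and operator norm at most one, and that $(P_k,P_k')$ is isotropic. Then, for all gauges $s_k$,*
$$\mathbb E\|\Phi(\mathcal X)-\Phi(\mathcal X')\|^2\ge c_d\,\mathbb E\Big[\|\mathcal X-\mathcal X'\|^2+\sum_{k\in\mathcal I}\omega_{r_k}(\mathrm{dist}(P_k,P_k'))\Big].$$
*OP gauges satisfy the reverse inequality with a constant $C_d$. Both constants depend only on $d$.*

**Conditional Prediction.** A conditional model predicts a primitive from side information $\mathcal Y$, such as a noisy copy of $P$ or a few random vectors in its range. Its irreducible loss is $\mathcal R(s)=\inf_f\mathbb E\|s(P)-f(\mathcal Y)\|^2$.

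**Corollary 8.** *Let $n\ge3r$. Suppose that $\mathrm O(n)$ acts on the side information and preserves the joint law of $(P,\mathcal Y)$. Then $\mathcal R(\mathrm{op}(\cdot,V_0))\le C\,\mathcal R(s)$ for every anchor $V_0$ and every gauge $s$.*

**Orthogonal Synchronization.** Consider a finite graph with edge labels $R_{ij}\in\mathrm O(r)$ and nonnegative weights $w_{ij}$ summing to one. Define
$$\mathrm{OPT}=\min_{Q_i\in\mathrm O(r)}\frac1r\sum_{ij}w_{ij}\|Q_iR_{ij}-Q_j\|^2.$$
The standard relaxation, with value $\mathrm{SDP}$, allows $Q_i\in\mathrm{Stie}(n,r)$ for any $n$.

**Corollary 9.** *For all $r\ge1$ and $0<\varepsilon\le1$, up to absolute constants,*
$$\sup\{\mathrm{OPT}:\mathrm{SDP}\le\varepsilon\}\asymp\sqrt{\varepsilon/r}+\varepsilon\log(2+1/\varepsilon).$$

Thus the square-root law for Max-Cut becomes $\varepsilon\log(1/\varepsilon)$ as the rank grows.

## 6 Conclusion and Discussion

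We determined the optimal stability of an aligned low-rank factor and showed that one OP anchor attains it. The optimality holds for each isotropic model, and in the minimax sense over all data distributions. Several anchors may still help on a particular structured dataset, and the theorem does not bound the sample quality of a trained network. Our constants are not optimized, and we do not claim that OP is exactly optimal. Sharp constants, and the order at small $\delta$ with exactly one extra column, are left open.

## Appendix A: Proofs

### A.1 Proof of Proposition 1

Let $\delta=\mathrm{dist}(P,P')>0$, take the path (1), and put $A(t)=\sqrt{rn}\,V(t)^\top V_0$. Write $y_1\le\dots\le y_r$ for its singular values. Their law does not depend on $t$.

**Small singular values.** We need two estimates of a type familiar for Gaussian matrices [15, 16].

An $m\times q$ block of a Haar orthogonal matrix has the law of $(W_1+W_2)^{-1/2}G_1$. Here $G_1,G_2$ are independent Gaussian matrices of sizes $m\times q$ and $m\times(n-q)$, and $W_i=G_iG_i^\top$. The inverse of its $m\times m$ Gram matrix has trace $m+\operatorname{tr}(W_1^{-1}W_2)$. For $q\ge m+2$, the inverse Wishart formula $\mathbb EW_1^{-1}=I/(q-m-1)$ shows that this trace has mean $m(n-m-1)/(q-m-1)$.

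Consequently, the matrix $A_k$ obtained by deleting $k$ rows of $A$ satisfies
$$\mathbb E\operatorname{tr}(A_kA_k^\top)^{-1}\le\frac1{p+k-1}\qquad(p+k\ge2).\tag{6}$$
By interlacing, at least $j-k$ singular values of $A_k$ are at most $y_j$. Taking $k=\lfloor j/2\rfloor$ gives
$$\mathbb E\,y_j^{-2}\le\frac{10}{j(j+p)}\qquad(p\ge2\text{ or }j\ge4).\tag{7}$$

For $p=0$ we also have
$$\Pr(y_1\le x)\le4x.\tag{8}$$
To prove this, recall that a uniform unit vector $u\in\mathbb R^m$ satisfies $\Pr(|u_1|\le x)\le x\sqrt m$. For an independent uniform unit vector $u\in\mathbb R^r$, it follows that $\|A^{-1}u\|\ge1/(2\sqrt r\,y_1)$ with conditional probability at least $1/2$. By invariance,
$$\Pr(y_1\le x)\le2\Pr\big(\|A^{-1}e_1\|^{-1}\le2x\sqrt r\big).$$
Now regard $V_0$ as fixed and $V=[v_1,\dots,v_r]$ as Haar. Let $w$ be a unit normal to rows $2,\dots,r$ of $A$. Then $\|A^{-1}e_1\|^{-1}=\sqrt{rn}\,|\langle v_1,V_0w\rangle|$. Given $v_2,\dots,v_r$, the vector $v_1$ is uniform on the unit sphere of their orthogonal complement, which contains $V_0w$. The last probability is therefore at most $2x$, proving (8).

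**Smoothing the polar factor.** For $\eta>0$, let $f(A)$ apply $\chi(y)=\sin(\frac\pi2\min\{1,y/\eta\})$ to the singular values of $A$. By (7) and (8),
$$\mathbb E\|\mathrm{pol}(A)-f(A)\|^2\le\sum_j\Pr(y_j<\eta)\le12\eta+\sum_j\min\{1,10\eta^2/j^2\}\le C\eta.$$

The odd extension of $\chi$ is $C^1$. Apply the Daleckii–Krein formula [17, Thm. V.3.3] to the symmetric dilation of $A$. In the singular bases of $A$, the $(i,j)$ entry of $\frac d{dt}f(A)$ is
$$\frac{\chi(y_i)-\chi(y_j)}{y_i-y_j}\,\frac{\dot A_{ij}+\dot A_{ji}}2+\frac{\chi(y_i)+\chi(y_j)}{y_i+y_j}\,\frac{\dot A_{ij}-\dot A_{ji}}2$$
for $j\le r$, where the first quotient is a derivative if $y_i=y_j$. Both quotients are at most $4/\max\{\eta,y_i,y_j\}$. For $j>r$, the entry is $\dot A_{ij}\chi(y_i)/y_i$, and $\chi(y_i)/y_i\le4/\max\{\eta,y_i\}$.

Given $A(t)$, the matrix $(I-V(t)V(t)^\top)V_0$ is invariant in law under rotations of the complement of $V(t)$. This complement has dimension $n-r$ and contains the columns of $\dot V$. Hence, for unit vectors $u,v$,
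$$\mathbb E[(u^\top\dot Av)^2\mid A]\le\frac{rn}{n-r}\|\dot Vu\|^2\le2r\|\dot Vu\|^2.$$
The law of $A$ is left-invariant under $\mathrm O(r)$. Using auxiliary randomness, we may thus take its left singular vectors to be Haar given $y$. It follows that $\mathbb E[\dot A_{ij}^2\mid y]\le2\delta^2$.

Integrating in $t$ and using $\|V(0)-V(1)\|\le\delta$, we obtain
$$\mathbb E\|\mathrm{op}(P,V_0)-\mathrm{op}(P',V_0)\|^2\le C\Big(\eta+\delta^2+\delta^2\sum_{j=1}^r\mathbb E\frac{j+p}{\max\{\eta,y_j\}^2}\Big).$$

**Choosing $\eta$.** For the indices covered by (7), the terms with numerator $j$ sum to at most
$$\sum_{j\le\eta}\frac j{\eta^2}+\sum_{\eta<j\le r}\frac{10}{j+p}\le C\log\Big(2+\frac r{1+p+\eta}\Big).$$
If $p\ge2$, the terms with numerator $p$ sum to at most $p/(p-1)\le2$ by (6), and we take $\eta=\delta^2$. If $p=0$, the indices $j\le3$ contribute at most $C/\eta$ by (8), and we take $\eta=\delta+\delta^2$. Both choices give $C\omega_{r,p}(\delta)$. ∎

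### A.2 Proof of Proposition 3

Let $W=Y(Y^\top Y)^{-1/2}$, with orthonormal columns $w_1,\dots,w_q$. It obeys the same sign rule as $Y$. The unit vector $h=w_1\wedge\dots\wedge w_q$ has coordinates $h_J=\det W_J$, where $J$ ranges over the sets of $q$ rows.

Since $\langle\partial_kw_a,w_a\rangle=0$,
$$\partial_kh=\sum_aw_1\wedge\dots\wedge(I-\Pi)\partial_kw_a\wedge\dots\wedge w_q.$$
The summands are orthogonal. Using $(I-\Pi)Y=0$, we get
$$\sum_J(\partial_kh_J)^2=\|(I-\Pi)\partial_kW\|^2=\|(I-\Pi)(\partial_kY)(Y^\top Y)^{-1/2}\|^2.$$

The function $h_J$ is odd in column $j$ whenever $q+j\in J$. By (4),
$$\mathbb E|\nabla h_J|^2\ge\#\{j:q+j\in J\}\;\mathbb Eh_J^2.$$
The Cauchy–Binet formula gives $\sum_{J\not\ni i}h_J^2=\det(I-W^\top e_ie_i^\top W)=1-\Pi_{ii}$. Thus $\sum_{J\ni i}h_J^2=\Pi_{ii}$. Summing the last display over $J$ proves the claim. ∎

### A.3 Proof of Proposition 4

The function $F$ is smooth, has $\|F\|_2\le1$, and satisfies $F(XQ)=F(X)Q$ for sign matrices $Q$. Put
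$$D=I_r-F^\top F,\qquad\tilde D=I_q-FF^\top,\qquad\kappa=\cot^2\theta.$$
Then $\tilde DF=FD$ and $\operatorname{tr}\tilde D^3=\operatorname{tr}D^3+p$.

**Derivative bounds.** Differentiating the Gaussian kernel gives $\partial_kF=\cot\theta\;\mathbb E_Z[g(X_\theta)Z_k]$. Fix $X$, and apply Bessel's inequality for the orthonormal system $\{1,Z_k\}$ to $\tilde Dg(X_\theta)$ and to $g(X_\theta)D$. Write $a_k=\|\tilde D\,\partial_kF\|$ and $b_k=\|(\partial_kF)D\|$. Since $gg^\top\preceq I$ and $g^\top g=I$,
$$\sum_ka_k^2\le\kappa\big(\|\tilde D\|^2-\|\tilde DF\|^2\big)=\kappa\operatorname{tr}\tilde D^3,\qquad\sum_kb_k^2\le\kappa\big(\|D\|^2-\|FD\|^2\big)=\kappa\operatorname{tr}D^3.$$

**The test subspace.** Define
$$Y=\begin{pmatrix}\tilde D^2\\F^\top\end{pmatrix},\qquad N=\begin{pmatrix}F^\top&-D^2\end{pmatrix}.$$
Since $x^4-x+1\ge\frac12$ on $[0,1]$, we have
$$Y^\top Y=\tilde D^4-\tilde D+I\succeq\tfrac12I,\qquad NN^\top=D^4-D+I\succeq\tfrac12I.$$
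Thus $Y$ satisfies the hypotheses of Prop. 3. Also $NY=0$, so a dimension count gives $I-\Pi=N^\top(NN^\top)^{-1}N$.

**The left side of Prop. 3.** Direct differentiation gives
$$N\partial_kY=F^\top\big(\tilde D\,\partial_k\tilde D+(\partial_k\tilde D)\tilde D\big)-D^2\partial_kF^\top,$$
$$\tilde D\,\partial_k\tilde D=-(\tilde D\,\partial_kF)F^\top-F\big((\partial_kF)D\big)^\top.$$
Hence $\|N\partial_kY\|^2\le(2a_k+3b_k)^2\le10a_k^2+15b_k^2$. The left side is therefore at most
$$4\,\mathbb E\sum_k\|N\partial_kY\|^2\le100\kappa\,(\mathbb E\operatorname{tr}D^3+p).$$

**The right side of Prop. 3.** We have
$$\sum_j\Pi_{q+j,q+j}=r-\operatorname{tr}\big[D^2(NN^\top)^{-1}D^2\big]\ge r-2\operatorname{tr}D^3.$$
Combining the two sides yields $(100\kappa+2)(\mathbb E\operatorname{tr}D^3+p)\ge r$. Finally, $100\kappa+2\le100/\sin^2\theta$. ∎

### A.4 Proof of Theorem 5

Put $\delta=\phi\sqrt r$ and $\Delta=g(X)-g(X_\phi)$. Since $g$ is odd, (4) gives
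$$\mathbb E\|\Delta\|^2\ge2r(1-\cos\phi)\ge\delta^2/2.\tag{9}$$

**The logarithm.** Let $\Psi(x)=x^3$ on $[0,1]$ and $\Psi(x)=3x-2$ for $x>1$. Define $\psi(A)=\sum_i\Psi(\sigma_i(A))$. This function is convex, because it is half the trace of the convex function $\Psi(|\cdot|)$ applied to the symmetric dilation of $A$.

Let $\ell$ be a positive integer with $\theta=\ell\phi\le1$, and take $F,D$ as in App. A.3. Each pair $(X_{i\phi},X_{(i+1)\phi})$ has the law of $(X,X_\phi)$. Thus $g(X)-g(X_\theta)$ is the average of $\ell$ matrices, each distributed as $\ell\Delta$. Two applications of Jensen's inequality give
$$\mathbb E\psi(\ell\Delta)\ge\mathbb E\psi\big(g(X)-g(X_\theta)\big)\ge\mathbb E\psi\big(g(X)-F(X)\big).$$
For every unit vector $v$, we have $\|(g-F)v\|\ge1-\|Fv\|\ge\frac12v^\top Dv$. By the min-max principle, $\sigma_i(g-F)\ge\frac12\lambda_i(D)$, so $\psi(g-F)\ge\frac18\operatorname{tr}D^3$. Since $\sin^2\theta\ge\theta^2/2$, Prop. 4 yields
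$$\ell^{-2}\,\mathbb E\psi(\ell\Delta)\ge\frac{\delta^2}{3200}\qquad\text{whenever }400p\le\ell^2\delta^2\le r.\tag{10}$$

On the other hand, for all $x\ge0$,
$$\sum_{j\ge0}4^{-j}\Psi(2^jx)\le\sum_{2^jx\le1}2^jx^3+\sum_{2^jx>1}3\cdot2^{-j}x\le8x^2.$$
Let $L$ be the number of integers $j\ge0$ for which $\ell=2^j$ is admissible in (10). Summing (10) over these gives $8\,\mathbb E\|\Delta\|^2\ge L\delta^2/3200$. Moreover,
$$L\ge\log_4\frac r{\max\{\delta^2,400p\}}-1.$$
Together with (9), this proves
$$\mathbb E\|\Delta\|^2\ge c\,\delta^2\log\Big(2+\frac r{1+p+\delta^2}\Big).$$

**The linear term.** Let $p=0$. By (9), we may assume $\delta\le1$. Choose $\ell=\lfloor1/\delta\rfloor$ and $\theta=\ell\phi$, so that $\frac14\le r\theta^2\le1$. The function $\det g\in\{\pm1\}$ is odd in every column. By (4),
$$\mathbb E\det g(X)\det g(X_\theta)\le\cos^r\theta\le e^{-1/8}.$$
The two determinants therefore differ with probability at least $1/20$. By a union bound over the $\ell$ steps, $\det g(X)\ne\det g(X_\phi)$ with probability at least $\delta/20$. On that event $g(X)^\top g(X_\phi)$ has the eigenvalue $-1$, so $\|\Delta\|^2\ge4$. Hence $\mathbb E\|\Delta\|^2\ge\delta/5$. ∎

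### A.5 Proof of Theorem 2

For an isotropic pair, the sensitivity of OP does not depend on the anchor. The upper bound thus follows from Prop. 1.

For the lower bound, it suffices to treat $\nu_\Theta$ with $\delta=\|\Theta\|>0$. Write $\mathcal S_\Theta$ for the sensitivity of $s$ under this law, and put
$$\phi=\delta/\sqrt r,\qquad X_\Theta=X\cos\Theta+Z\sin\Theta.$$

**Lemma 10.** *The function $g$ in (5) satisfies*
$$\mathbb E\|g(X)-g(X_\Theta)\|^2\ge\tfrac1{14}\,\mathbb E\|g(X)-g(X_\phi)\|^2.$$

*Proof.* By equivariance, the left side is unchanged when $\Theta$ is replaced by $Q\Theta Q^\top$. We may therefore average over a Haar matrix $Q\in\mathrm O(r)$.

Identify the degree-$m$ Hermite space with the symmetric tensors in $(\mathbb R^n\otimes\mathbb R^r)^{\otimes m}$. By Mehler's formula, $f\mapsto\mathbb E[f(X_\Theta)\mid X]$ acts there as $(I_n\otimes\cos\Theta)^{\otimes m}$. Put $\beta=\phi^2/2$ and $\mu=m\beta$. Since $1-\cos^m\phi\le\min\{1,\mu\}$, it suffices to prove
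$$I-\mathbb E_Q\big(Q\cos\Theta\,Q^\top\big)^{\otimes m}\succeq\tfrac1{14}\min\{1,\mu\}\,I.\tag{11}$$

Let $B=\frac12Q\Theta^2Q^\top$ and $H=\sum_{a=1}^mB_a$, where a subscript indicates the tensor factor acted on. We have $0\le\cos x\le e^{-x^2/2}$ on $[0,\pi/2]$. For $0\le\lambda\le1$, the left side of (11) therefore dominates
$$\mathbb E(I-e^{-\lambda H})\succeq\lambda\,\mathbb EH-\tfrac12\lambda^2\,\mathbb EH^2.\tag{12}$$
Since $\operatorname{tr}B=r\beta$, we have $\mathbb EH=\mu I$. Since $0\preceq B\preceq2I$, we also have $\operatorname{tr}B^2\le\min\{2r\beta,r^2\beta^2\}$ and $\mathbb EB^2\preceq2\beta I$.

Let $T$ swap two tensor factors, and let $K=\sum_{i,j}e_ie_j^\top\otimes e_ie_j^\top$. Orthogonal invariance gives $\mathbb E\,B\otimes B=xI+y(T+K)$. For $r\ge2$, taking traces against $I$ and $T$ yields
$$x=\beta^2-\frac{2y}r,\qquad0\le y=\frac{\operatorname{tr}B^2-(\operatorname{tr}B)^2/r}{(r-1)(r+2)}\le\frac{\operatorname{tr}B^2}{r^2}\le\min\Big\{\frac{2\beta}r,\beta^2\Big\}.$$
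For $r=1$, take $x=\beta^2$ and $y=0$.

The operators $\Omega_{ij}=\sum_a(e_ie_j^\top-e_je_i^\top)_a$ are antisymmetric, so
$$0\preceq-\sum_{i<j}\Omega_{ij}^2=m(r-1)I+\sum_{a\ne b}(T_{ab}-K_{ab}).$$
It follows that $\sum_{a\ne b}(T_{ab}+K_{ab})\preceq(2m^2+mr)I$. Consequently,
$$\mathbb EH^2\preceq\big(2\mu+\mu^2+y(2m^2+mr)\big)I\preceq(4\mu+3\mu^2)I.$$
Taking $\lambda=1/(4+3\mu)$ in (12) gives the lower bound $\mu/(8+6\mu)$, which implies (11). ∎

**Lemma 11.** *If $\ell\ge2$ is even and the angle matrices satisfy $\Theta'\preceq\ell\Theta$, then $\mathcal S_{\Theta'}\le\ell^2\mathcal S_\Theta$.*

*Proof.* Consider two points of the sphere $S^2$ at distance at most $2\theta\le\pi$. Moving along their perpendicular bisector gives a point at distance exactly $\theta$ from both. Hence two points at distance $\theta_i'\le\ell\theta_i$ are joined by $\ell$ steps of length exactly $\theta_i$.

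Since $n\ge3r$, we can place these $r$ chains in mutually orthogonal three-dimensional subspaces. Taking spans gives $P_0,\dots,P_\ell$. Consecutive terms have angles $\Theta$, and the endpoints have angles $\Theta'$. Apply one Haar orthogonal matrix to the whole chain and use the triangle inequality in $L^2$. ∎

**Returning to the Grassmannian.** Put $X'=X_\Theta$, which is again a standard Gaussian matrix. Define
$$\gamma=\max\{\sigma_{\min}(X)^{-1},\sigma_{\min}(X')^{-1}\},\qquad\xi=\gamma\,(\|X\|_2+\|Z\|_2).$$
The Chen–Dongarra estimate [18, Prop. A.3], or the chi-square lower tail when $r=1$, gives
$$\Pr\big(\sigma_{\min}(X)^{-1}\ge t\big)\le\Big(\frac{e\sqrt n}{(n-r+1)\,t}\Big)^{n-r+1}.$$
As $n\ge3r$, this implies $\Pr(\sqrt n\,\gamma\ge t)\le2(5/t)^3$ for $t\ge5$. So $\mathbb E(\sqrt n\,\gamma)^{5/2}\le C$. Gaussian concentration gives $\mathbb E(\|X\|_2/\sqrt n)^{10}\le C$. By Hölder's inequality, $\mathbb E\xi^2\le C$.

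Let $V,V'$ be the polar factors of $X,X'$, and let $P,P'$ be their projections. Applying (3) to $\gamma X$ and $\gamma X'$ gives
$$\|V-V'\|\le\gamma\|X-X'\|\le\xi\delta.$$
Let $\Theta'$ be the principal angles of $P,P'$. Their sines are the singular values of
$$(I-P)V'=(I-P)Z\sin\Theta\,(X'^\top X')^{-1/2}.$$
Therefore $\sin\theta_i'\le\xi\sin\theta_i$, and $\Theta'\preceq2\xi\Theta$.

The pair $(P,P')$ is isotropic, so its law given $\Theta'$ is $\nu_{\Theta'}$. The least $\ell$ allowed in Lemma 11 is a function of $\Theta'$ and is at most $2\xi+2$. Hence $\mathbb E\|s(P)-s(P')\|^2\le C\mathcal S_\Theta$.

By (5), $\|g(X)-g(X')\|\le\|s(P)-s(P')\|+\|V-V'\|$. Thm. 5 and Lemma 10 now give
$$c\,\omega_{r,p}(\delta)\le\mathbb E\|g(X)-g(X')\|^2\le C(\mathcal S_\Theta+\delta^2).$$
Finally, $\delta^2\le C\mathcal S_\Theta$ by (2). ∎

### A.6 Proofs of Corollaries 6–9

**Corollary 6.** Write $P=VV^\top$. Both factors have the same range as $P$, so $A=Va$ and $B=Vb$ with $ab^\top=I$. Then
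$$(a+b)(a+b)^\top=(a-b)(a-b)^\top+4I\succeq4I.$$
Thus $(A+B)/2$ has all singular values at least one, and $s=\mathrm{pol}((A+B)/2)$ is a gauge. By (3), its sensitivity is at most half the left side of the corollary. Apply Thm. 2. ∎

**Corollary 7.** Let $\mathcal G,\mathcal G'$ be the cores and $U_k,U_k'$ the factors. Their unfoldings in the modes of $\mathcal I$ have operator norm at most one. Changing one factor at a time, in the encoder and then in the decoder, gives
$$\big|\,\|\mathcal G-\mathcal G'\|-\|\mathcal X-\mathcal X'\|\,\big|\le\sum_{k\in\mathcal I}\|U_k-U_k'\|.$$
So $\|\Phi(\mathcal X)-\Phi(\mathcal X')\|^2$ is comparable to $\|\mathcal X-\mathcal X'\|^2+\sum_k\|U_k-U_k'\|^2$, with constants depending only on $d$. Apply Thm. 2 to each mode. ∎

**Corollary 8.** Let $P'$ be a conditionally independent copy of $P$ given $\mathcal Y$. The pair $(P,P')$ is isotropic, and $\mathcal R(s)=\frac12\mathcal S(s)$ for every gauge. Apply Thm. 2. ∎

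**Corollary 9.** The function $\bar\omega(x)=\sqrt x+x\log(2+r/x)$ is concave and increasing. Since $\delta^2\log(1+\delta^{-2})\le\delta$, we have $\omega_r(\delta)\le\bar\omega(\delta^2)\le2\omega_r(\delta)$. The claimed order is $\bar\omega(r\varepsilon)/r$.

For the upper bound, take an optimal relaxed solution $(V_i)$, padded with zero rows so that $n\ge3r$. Put $P_i=V_iV_i^\top$ and $Q_i=\mathrm{op}(P_i,V_0)^\top V_i$, with a Haar anchor $V_0$. Then
$$\|Q_iR_{ij}-Q_j\|\le\|\mathrm{op}(P_i,V_0)-\mathrm{op}(P_j,V_0)\|+\|V_iR_{ij}-V_j\|.$$
Prop. 1, inequality (2) and Jensen's inequality give $r\,\mathrm{OPT}\le C\bar\omega(r\varepsilon)$.

For the lower bound, take $n=3r$ and equal angles with $\delta=\|\Theta\|=\sqrt{r\varepsilon}/2$. Partition $\mathrm{Gr}(n,r)$ into finitely many Borel cells of diameter at most $\tau<\min\{1,\delta/2\}$. Pick a basis $V_i$ of one subspace in each cell. Let $w_{ij}$ be the probability that a $\nu_\Theta$-pair falls in cells $i$ and $j$, and let $R_{ij}$ minimize $\|V_iR-V_j\|$. By (1), $\mathrm{SDP}\le(\delta+2\tau)^2/r\le\varepsilon$.

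Given optimal $(Q_i)$, define the gauge $s(P)=\mathrm{op}(P,V_i)Q_i^\top$ on cell $i$. For $P,P'$ in cells $i,j$ at distance $\delta$,
$$\|s(P)-s(P')\|\le2\tau+\|V_iR_{ij}-V_j\|+\|Q_iR_{ij}-Q_j\|\le3\delta+\|Q_iR_{ij}-Q_j\|.$$
Thm. 2 gives $c\,\omega_r(\delta)\le18\delta^2+2r\,\mathrm{OPT}$. Also $\omega_r(\delta)\ge\frac12\delta^2\log(1/\varepsilon)$. For $\varepsilon$ at most an absolute constant $\varepsilon_0$, the term $18\delta^2$ is therefore absorbed, and $r\,\mathrm{OPT}\ge c\,\bar\omega(r\varepsilon)$. For $\varepsilon_0<\varepsilon\le1$, the claimed order is constant, and the instance for $\varepsilon_0$ suffices. ∎
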